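\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{clm}[thm]{Claim}

\newcommand\cC{{\mathcal C}}
\newcommand\cX{{\mathcal X}}
\newcommand\cY{{\mathcal Y}}
\newcommand\cZ{{\mathcal Z}}
\newcommand\E{{\mathbb E}}

\title{Smart elements in noisy group testing problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In group testing an element is called smart if it sees the answers to the queries containing it. Gerbner and Vizer showed that the smallest number of non-adaptive queries from which each of $n$ smart elements can identify a single defective is $(1+o(1))\log_{3/2}n$.

We solve this problem for every memoryless noise with finitely many possible answers. Let a positive query be answered according to a distribution $V_1$, and a negative one according to $V_0\ne V_1$. Suppose that each element has to be right with probability at least $1-\varepsilon$, whichever element is defective, where $0<\varepsilon<1$ is fixed. Then the optimal number of queries is $(1+o(1))\log_\lambda n$, where
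$$\lambda=\max_{0<q<1}\Big(a+\frac{b}{a+b}\Big),\qquad a=qe^{D(V_1\|V_q)},\qquad b=(1-q)e^{D(V_0\|V_q)}$$
and $V_q=(1-q)V_0+qV_1$. We also prove that $2\log\lambda$ is the maximal-error sum capacity of the binary multiplying channel without feedback and with this noise at both ends. This value is always smaller than the average-error sum capacity. The noiseless case is due to Tolhuizen and to Fang and Huang.

Finally we determine the maximal-error sum capacity of the multiple access channels that are sufficiently close to a channel satisfying three explicit conditions. They include an open set of channels on which the two error criteria give different capacities.
\end{abstract}

\section{Introduction}

\subsection{The noiseless model}

One element of $[n]=\{1,\dots,n\}$ is \textit{defective}. Questioner fixes a sequence $F_1,\dots,F_m\subseteq[n]$ of \textit{queries} in advance. A query is \textit{positive} if it contains the defective and \textit{negative} otherwise. If only Questioner has to find the defective, then $\lceil\log_2n\rceil$ queries are optimal.

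Motivated by the work of Tapolcai et al.~\cite{TRHHS} on node failures in optical networks, Gerbner and Vizer \cite{GV} considered \textit{smart} elements, which see the answers to those queries that they take part in. Their main result says that $(1+o(1))\log_{3/2}n$ queries are necessary and sufficient if every element has to find the defective. The proof is a reduction to cancellative families, for which Frankl and F\"uredi \cite{FF} gave the upper bound and Tolhuizen \cite{T} the construction.

The constant $3/2$ is not the one given by the usual entropy bound. That bound allows about $0.617$ bits per query, while $\log_2(3/2)\approx0.585$. The difference is the price of asking that \textit{every} element find \textit{every} possible defective. Each design contains pairs of elements that share unusually many queries, and such elements learn less about each other.

\subsection{Noisy answers}

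Real tests make errors. Then it is not enough that the traces of two elements on the queries of a third one are different, and the reduction to cancellative families no longer gives the answer. Our aim is to find the constant that replaces $3/2$.

\begin{defn} \

$\bullet_1$ A \textbf{noise} is a pair $V=(V_0,V_1)$ of different probability distributions on a finite set $\cZ$. A negative query is answered according to $V_0$ and a positive one according to $V_1$. Given the defective, the $m$ answers are independent. Queries may be repeated.

$\bullet_2$ Each smart element makes a guess, which is a function of the answers to the queries containing it. We say that $x$ \textbf{finds $y$ with error $\varepsilon$} if, when $y$ is the defective, the guess of $x$ is $y$ with probability at least $1-\varepsilon$.
\end{defn}

This covers false positives, false negatives, lost answers and graded measurements. The probability is taken over the noise only: there is no averaging over $x$ or $y$.

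\subsection{Applications to channels with two senders}

For a channel with one sender it does not matter whether the error probability has to be small on average or for every message. Dueck \cite{D} showed that with two senders it does matter. The average-error capacities are known both for two-way channels without feedback (Shannon \cite{Sh}) and for multiple access channels (Ahlswede and Liao, see \cite{CK}). No general formula is known under maximal error; see for example the discussion in \cite{K}.

Our problem is of the second, worst-case kind. In the \textit{binary multiplying channel with noise $V$} two terminals send bits $j$ and $k$, and each of them receives an output with distribution $V_{j\cdot k}$. A terminal learns something only when it sends $1$, just as a smart element learns something only from its own queries. We determine the maximal-error sum capacity of this channel without feedback, for every $V$. For multiple access channels we do the same on certain open sets of channels. We are not aware of earlier formulas for these capacities.

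\medskip

\textbf{Structure of the paper.} Section 2 collects the tools. In Section 3 we describe what the models have in common and define the constant $\lambda$. Section 4 contains our main results, Theorems \ref{thmA} and \ref{thmB}, and their proofs. Section 5 deals with two defectives and multiple access channels. Open problems are listed in Section 6.

\section{Information theory background}

Logarithms are natural unless a base is shown. We write $H$ for entropy, $I$ for mutual information, $D(\cdot\|\cdot)$ for divergence and $h$ for the binary entropy function. A \textbf{coupling} of two distributions is a joint distribution with these marginals.

We use the chain rule, the data processing, log-sum and Fano inequalities, Pinsker's inequality $\|P-Q\|_1^2\le2D(P\|Q)$ and the counting estimates of the method of types, all of which are in \cite{CK}. We also use the Bhattacharyya bound: the $P$-probability of $\{z:Q(z)\ge P(z)\}$ is at most $\sum_z\sqrt{P(z)Q(z)}$. This sum is multiplicative for product distributions, and it is less than $1$ if $P\ne Q$.

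\subsubsection*{Known results needed in the proofs}

\noindent$\bullet$ Our couplings are obtained by matrix scaling.

\begin{thm}\label{sink} (Sinkhorn \cite{Si}) Let $K$ be a positive function on a finite set $A\times B$. Any two distributions on $A$ and $B$ have a coupling of the form $f(x)g(y)K(x,y)$ with $f,g\ge0$.
\end{thm}

\noindent$\bullet$ To handle every $\varepsilon<1$ we need concentration of measure.

\begin{thm}\label{mcd} (McDiarmid \cite{M}) Let $d$ be a function of $m$ independent random variables that changes by at most $1$ if one variable is changed. Then $\Pr(d\le\E d-t)\le e^{-2t^2/m}$ for all $t\ge0$.
\end{thm}

The next lemma is a form of the blowing-up argument of Ahlswede, G\'acs and K\"orner \cite{AGK}.

\begin{lemma}\label{dec} Let $U$ be a random variable with finite range and let $X$ be a function of $U$. Suppose that given $U$, the coordinates of $Z\in\cZ^m$ are independent. Suppose also that some function $g$ satisfies $\Pr(g(X,Z)=U\mid U=u)\ge1-\varepsilon>0$ for every $u$. Then $H(U|X,Z)=O(\sqrt m\log m)$, with a constant depending only on $\varepsilon$ and $|\cZ|$.
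\end{lemma}

\begin{proof}
Let $\hat Z$ be a word with $g(X,\hat Z)=U$ that is closest to $Z$ in Hamming distance, and let $d$ be this distance. Given $U$, we have $d=0$ with probability at least $1-\varepsilon$. By Theorem \ref{mcd} we get $\eta:=\E d/m=O(m^{-1/2})$. Fano's inequality, applied in each coordinate, gives
$$H(U|X,Z)\le H(\hat Z|Z)\le mh(\eta)+m\eta\log|\cZ|=O(\sqrt m\log m).$$
\end{proof}

\section{The models and the constant $\lambda$}

The following hold in each of our models.

\smallskip
$\bullet$ The queries are non-adaptive and their number is $m$.

$\bullet$ The noise and the error bound $0<\varepsilon<1$ are fixed, while $m$ tends to infinity.

$\bullet$ A sequence of queries \textbf{solves} a model if the guesses can be defined so that the \textbf{property} of the model holds.

\smallskip
In Models A and B the \textbf{word} of an element $x$ is $(x_1,\dots,x_m)$, where $x_i=1$ if $x\in F_i$ and $x_i=0$ otherwise. For $0\le u\le1$ let
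$$V_u=(1-u)V_0+uV_1,\qquad J(u)=H(V_u)-(1-u)H(V_0)-uH(V_1),$$
and let $D_j(u)=D(V_j\|V_u)$ for $j=0,1$. Thus $J(u)$ is the information carried by a query that is positive with probability $u$. For $0<u<1$ we have
\begin{equation}\label{J}
J(u)=(1-u)D_0(u)+uD_1(u),\qquad J'(u)=D_1(u)-D_0(u).
\end{equation}

\begin{defn} For $0<q<1$ let $a(q)=qe^{D_1(q)}$ and $b(q)=(1-q)e^{D_0(q)}$. Let
$$\Lambda(q)=a(q)+\frac{b(q)}{a(q)+b(q)},\qquad\lambda=\lambda(V)=\sup_{0<q<1}\Lambda(q).$$
\end{defn}

We will see that the supremum is attained and that $\lambda>1$. The numbers $a$ and $b$ have a simple meaning. Suppose that a query is positive with prior probability $q$. After the answer $z$ the posterior probabilities are $r_1(z)=qV_1(z)/V_q(z)$ and $r_0(z)=1-r_1(z)$. (Answers that are impossible under both $V_0$ and $V_1$ are discarded.) Writing $g_1=a(q)$ and $g_0=b(q)$, we have
\begin{equation}\label{geo}
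\sum_zV_j(z)\log r_j(z)=\log g_j\qquad(j=0,1).
\end{equation}
So $a$ and $b$ are geometric means of the posterior probability of the truth. In particular $0<a,b\le1$.

Without noise $a=b=1$ and $\lambda=3/2$. If answers are correct but are lost with probability $\delta<1$, then $a=q^\delta$ and $b=(1-q)^\delta$.

The next lemma finds the value of $q$ at which our upper and lower bounds meet.

\begin{lemma}\label{root} There is a $q\in(0,1)$ for which $a=a(q)$, $b=b(q)$ and $s=a+b$ satisfy $s=e^{D_0(q)/2}$. Put $\rho=(1-1/s)/q$. Then $s>1$, $0<\rho<1$ and
$$1-\rho=e^{D_1(q)-D_0(q)},\qquad\Lambda(q)=1+a\rho q,\qquad a\ge b/s.$$
\end{lemma}

\begin{proof}
The function $D_1-D_0$ is positive near $0$ and negative near $1$, so $D_0=D_1>0$ at some point. At this point $(a+b)e^{-D_0/2}=e^{D_0/2}>1$. Now let $q\to1$. If $D(V_0\|V_1)$ is finite, then $a\to1$ and $b\to0$. Otherwise $D_0(q)\to\infty$ and $a+b\le2$. In both cases the limit of $(a+b)e^{-D_0/2}$ is less than $1$, so $q$ exists by continuity.

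As $D_0(q)>0$, we have $s>1$ and $\rho>0$. From $b=(1-q)s^2$ we get
$$1-\rho=\frac{1/s-b/s^2}{q}=\frac{a}{qs^2}=e^{D_1(q)-D_0(q)}>0.$$
Also $\Lambda(q)-1=a-a/s=a\rho q$. Finally
$$0\le a-q=s-(1-q)s^2-q=(s-1)\big(q-(1-q)s\big),$$
and therefore $a\ge q\ge(1-q)s=b/s$.
\end{proof}

\section{Models A and B}

Model A is the noisy version of Model 2 of \cite{GV}. There are $n$ smart elements, one of them defective.

\medskip
\textbf{Property:} $x$ finds $y$ with error $\varepsilon$, for all $x,y\in[n]$.

\begin{thm}\label{thmA} Fix a noise $V$ and $0<\varepsilon<1$, and let $m(n)$ be the smallest number of queries that solve Model A. Then
$$\lim_{n\to\infty}\frac{m(n)}{\log n}=\frac1{\log\lambda(V)}.$$
\end{thm}

In Model B the elements form two disjoint non-empty groups $A$ and $B$. There is still one defective, but only the members of the other group have to find it.

\medskip
\textbf{Property:} $x$ finds $y$ and $y$ finds $x$ with error $\varepsilon$, for all $x\in A$ and $y\in B$.
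\medskip

Without noise this is the problem of cancellative pairs of Holzman and K\"orner \cite{HK}. It was settled recently by Fang and Huang \cite{FH}, who proved $|A||B|\le(9/4)^m$. Chang \cite{C} gave another proof.

\begin{thm}\label{thmB} Fix a noise $V$ and $0<\varepsilon<1$. If $m$ queries solve Model B, then
$$|A||B|\le\lambda(V)^{2m}e^{O(\sqrt m\log m)}.$$
On the other hand, there are solutions with $|A|=|B|=\lambda(V)^{m-o(m)}$.
\end{thm}

The sum capacity of a channel is the supremum of the rates $\frac1m\log(|A||B|)$ that can be reached with vanishing error, where $A$ and $B$ are the message sets. For our channel the sum rate $2\max_ppJ(p)$ can be reached under average error \cite{Sh}.

\begin{cor}\label{cor} For every noise $V$, the maximal-error sum capacity of the binary multiplying channel with noise $V$, with deterministic encoders and without feedback, is $2\log\lambda(V)$. It is strictly smaller than $2\max_ppJ(p)$.
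\end{cor}

In the rest of this section $q,a,b,s,\rho$ are the numbers given by Lemma \ref{root}, and $\Lambda=\Lambda(q)>1$. We prove both bounds with $\Lambda$, and we show that $\Lambda=\lambda$.

\subsection{Proof of the upper bound}

The plan is to choose a random pair of elements who learn little about each other.

\begin{lemma}\label{key} Let the elements of $A$ and $B$ have arbitrary words in $\{0,1\}^m$. Any two distributions on $A$ and $B$ have a coupling $(X,Y)$ with
$$I(Y;X,Z)+I(X;Y,Z)\le2m\log\Lambda.$$
Here, given $(X,Y)$, the coordinates $Z_i$ of $Z$ are independent with distributions $V_{X_iY_i}$.
\end{lemma}

\begin{rem} The coupling and the auxiliary word $S$ below are taken from Fang and Huang \cite{FH}, whose choice corresponds to $\rho=2/3$. Their argument goes on to use that the answers reveal the products $X_iY_i$ exactly. We compare $S$ with the noisy answers instead, using the telescoping identity of Csisz\'ar and K\"orner (see \cite{CK}). This is in the spirit of the dependence balance bounds of Hekstra and Willems \cite{HW}. Claim \ref{one} is the reason why the resulting bound is sharp for every noise.
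\end{rem}

\begin{proof}[Proof of Lemma \ref{key}]
We begin with an inequality in one variable. Let
$$\varphi(u)=J(u)-2h(\rho u),\qquad\kappa=\rho\log(\Lambda-1)-h(\rho).$$

\begin{clm}\label{one} For every $u\in[0,1]$ we have $\varphi(u)\le\kappa u$.
\end{clm}

\begin{proof}
By continuity we may assume $0<u<1$. Using \eqref{J} and $h(v)-vh'(v)=-\log(1-v)$, we get $\varphi(u)-u\varphi'(u)=D_0(u)+2\log(1-\rho u)$. Hence
$$\Big(\frac{\varphi(u)}u\Big)'=\frac2{u^2}\log\frac{G(u)}{1-\rho u},\qquad\text{where}\quad G(u)=e^{-D_0(u)/2}=\prod_{z:\,V_0(z)>0}\Big(\frac{V_u(z)}{V_0(z)}\Big)^{V_0(z)/2}.$$
The function $G$ is the square root of a weighted geometric mean of non-negative affine functions, so it is concave. It agrees with $1-\rho u$ at $u=0$ and at $u=q$, where both are $1/s$. So $G(u)\ge1-\rho u$ for $u\le q$, and $G(u)\le1-\rho u$ for $u\ge q$. Thus $\varphi(u)/u$ is largest at $q$.

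It remains to compute this value. Write $D_j=D_j(q)$. By \eqref{J} and $-2\log(1-\rho q)=D_0$,
$$\varphi(q)/q=D_1-D_0+\rho D_0+2\rho\log(\rho q).$$
By Lemma \ref{root} we have $h(\rho)=-\rho\log\rho-(1-\rho)(D_1-D_0)$. The sum of these two expressions is $\rho\log(\rho q^2e^{D_1})=\rho\log(a\rho q)=\rho\log(\Lambda-1)$. So $\varphi(q)/q=\kappa$.
\end{proof}

By Theorem \ref{sink} there is a coupling of the form
$$\Pr(X=x,Y=y)=f(x)g(y)(1-\rho)^{-\sum_ix_iy_i}.$$
Let $S_i=X_iY_iN_i$, where the bits $N_i$ are equal to $1$ with probability $\rho$, independently of each other and of $(X,Y,Z)$. For a word $t\in\{0,1\}^m$ of weight $|t|$ we have
$$\Pr(X=x,Y=y,S=t)=f(x)g(y)\Big(\frac\rho{1-\rho}\Big)^{|t|}\prod_{i:\,t_i=1}x_iy_i.$$
For fixed $t$ this is a function of $x$ times a function of $y$. So $I(X;Y|S)=0$, which can be written as
$$I(X;Y)=H(S)+H(S|X,Y)-H(S|X)-H(S|Y).$$
We also have $I(Y;X,Z)=I(X;Y)+H(Z|X)-H(Z|X,Y)$, and the same with $X$ and $Y$ exchanged. Therefore
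\begin{equation}\label{split}
I(Y;X,Z)+I(X;Y,Z)=2H(S)+2H(S|X,Y)+\Delta_X+\Delta_Y,
\end{equation}
where $\Delta_X=H(Z|X)-H(Z|X,Y)-2H(S|X)$ and $\Delta_Y$ is defined symmetrically. Let $u_i=\Pr(X_i=Y_i=1)$.

\begin{clm}\label{two} Both $\Delta_X$ and $\Delta_Y$ are at most $\kappa\sum_iu_i$.
\end{clm}

\begin{proof}
Let $U_i=(X,S_1,\dots,S_{i-1},Z_{i+1},\dots,Z_m)$. Then
$$H(S_{<i},Z_{\ge i}|X)-H(S_{\le i},Z_{>i}|X)=H(Z_i|U_i)-H(S_i|U_i),$$
and the left sides add up to $H(Z|X)-H(S|X)$. Moreover $H(S|X)=\sum_iH(S_i|X,S_{<i})\ge\sum_iH(S_i|U_i)$. Hence
$$\Delta_X\le\sum_i\big(H(Z_i|U_i)-H(Z_i|X,Y)-2H(S_i|U_i)\big).$$
Let $\theta_i=\Pr(X_iY_i=1\mid U_i)$. Given $X_iY_i$, the variables $Z_i$ and $S_i$ are independent of $U_i$. So given $U_i$, the distribution of $Z_i$ is $V_{\theta_i}$, and $S_i=1$ with probability $\rho\theta_i$. Since $\E\theta_i=u_i$, we also have $H(Z_i|X,Y)=\E\big((1-\theta_i)H(V_0)+\theta_iH(V_1)\big)$. Thus the $i$th term is $\E\varphi(\theta_i)$, which is at most $\kappa u_i$ by Claim \ref{one}. The proof for $\Delta_Y$ is the same.
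\end{proof}

Finally, $H(S)\le\sum_ih(\rho u_i)$ and $H(S|X,Y)=h(\rho)\sum_iu_i$. By Claim \ref{two}, the right side of \eqref{split} is at most
$$2\sum_i\big(h(\rho u_i)+\rho u_i\log(\Lambda-1)\big)\le2m\log\Lambda,$$
because $h(v)+v\log t\le\log(1+t)$ for all $v\in[0,1]$ and $t>0$. This completes the proof of Lemma \ref{key}.
\end{proof}

The case $m=1$ of this lemma identifies the constant.

\begin{lemma}\label{const} We have $\Lambda=\lambda$ and $\log\lambda<\max_ppJ(p)$.
\end{lemma}

\begin{proof}
Take any $q'\in(0,1)$, and let $a',b',s',\Lambda',r'_j,g'_j$ be the corresponding quantities, with $s'=a'+b'$. Put $p=a'/\Lambda'$, so that $1-p=b'/(s'\Lambda')$. Let $(X,Y)$ be any coupling of two bits with mean $p$, and let $Z$ have distribution $V_{XY}$.

We bound $H(Y|X,Z)$ from above by a cross-entropy. If $X=1$, we assign probability $r'_j(Z)$ to the event $Y=j$. If $X=0$, we assign it probability $g'_j/s'$. By \eqref{geo},
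\begin{equation}\label{cross}
H(Y|X,Z)\le-p\log a'-(1-p)\log b'+(1-p)\log s'=h(p)-\log\Lambda'.
\end{equation}
So $I(Y;X,Z)\ge\log\Lambda'$, and in the same way $I(X;Y,Z)\ge\log\Lambda'$. Lemma \ref{key} now gives $\Lambda'\le\Lambda$, which proves $\Lambda=\lambda$.

Next let $q'=q$ and let $X$ and $Y$ be independent, so that $I(Y;X,Z)=pJ(p)$. Equality in \eqref{cross} would force $a/s=\Pr(Y=1\mid X=0)=a/\Lambda$. But $\Lambda=a+b/s<s$, so $pJ(p)>\log\Lambda$.
\end{proof}

Now suppose that $m$ queries solve Model B, and apply Lemma \ref{key} to the uniform distributions on $A$ and $B$. When $Y$ is the defective, the answers seen by $X$ are distributed as the coordinates $Z_i$ with $X_i=1$. The error bound holds for every pair of elements, so Lemma \ref{dec} applies to our coupling with $U=(X,Y)$. It gives $H(Y|X,Z)=O(\sqrt m\log m)$, and the same bound for $H(X|Y,Z)$. Thus
$$\log(|A||B|)=H(X)+H(Y)\le2m\log\lambda+O(\sqrt m\log m).$$
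This is the upper bound of Theorem \ref{thmB}. The argument allows the guesses to depend on all of $Z$, so it also applies to the channel in Corollary \ref{cor}.

\subsection{The construction}

\begin{lemma}\label{constr} Fix $\delta>0$ with $\Lambda e^{-2\delta}>1$. For large $m$ there are at least $\Lambda^me^{-2\delta m-o(m)}$ words in $\{0,1\}^m$ such that, for elements having these words, every $x$ finds every $y$ with error $o(1)$.
\end{lemma}

As in Tolhuizen's construction \cite{T}, we take words of one weight from a coset of a random linear code. The linear structure ensures that every element sees many queries separating any two candidates. An element first makes a list of plausible candidates and then compares them with each other, an idea used by Csisz\'ar and K\"orner \cite{CK81} for arbitrarily varying channels.

\begin{proof}[Proof of Lemma \ref{constr}]
Let $p=a/\Lambda$, so that $1-p=b/(s\Lambda)$. By Lemma \ref{root} we have $p\ge1/2$. Let $\Omega$ be the set of words of weight $w=\lceil pm\rceil$, and let $N=a^{-w}(s/b)^{m-w}$. Then
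\begin{equation}\label{N}
\frac{|\Omega|}N=\Lambda^m\binom mwp^w(1-p)^{m-w}=\Lambda^me^{-o(m)},\qquad N\ge\Big(\frac1a+\frac1b\Big)^{m-w}\ge2^{m-w}.
\end{equation}
In the second estimate we used $w\ge m-w$ and $a,b\le1$.

Suppose that $x\in\Omega$ sees the answers $z_i$. The \textit{score} of a word $y$ is
$$\sigma(y)=\prod_{i:\,x_i=1}\frac{r_{y_i}(z_i)}{g_{y_i}},$$
and $y\in\Omega$ is \textit{plausible} if $\sigma(y)\ge e^{-\delta m}$.

\begin{clm}\label{list} If $y\in\Omega$ is the defective, then it is plausible with probability $1-o(1)$, uniformly in $x$ and $y$. Whatever the answers are, at most $Ne^{\delta m}$ words are plausible.
\end{clm}

\begin{proof}
If $y$ is the defective, then $\log\sigma(y)$ is a sum of $w$ independent, uniformly bounded terms. They have mean zero by \eqref{geo}, so Chebyshev's inequality gives the first statement. Since $r_0+r_1=1$ and $g_0+g_1=s$, we have
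$$a^wb^{m-w}\sum_{y\in\Omega}\sigma(y)\le\sum_{y\in\{0,1\}^m}\sigma(y)\prod_{i=1}^mg_{y_i}=s^{m-w}.$$
So the scores in $\Omega$ add up to at most $N$, which gives the second statement.
\end{proof}

Let $\ell$ be the smallest integer with $2^\ell\ge Ne^{2\delta m}$. Choose an $\ell\times m$ matrix $M$ and a vector $v$ of length $\ell$ over $\mathbb F_2$, uniformly and independently. Let
$$\cC=\{y\in\Omega:My=v\}.$$
Fix $0<\gamma<1/2$ with $h(\gamma)\le\delta$. Call $x\in\Omega$ \textit{good} if every non-zero vector in the kernel of $M$ has more than $\gamma m$ ones in common with $x$. The number of vectors having at most $\gamma m$ ones in common with $x$ is at most $2^{m-w}e^{\delta m}$. By \eqref{N}, $x$ is good with probability at least $1-e^{-\delta m}$. Given $M$, the probability of $x\in\cC$ is $2^{-\ell}$. So the expected number of good words in $\cC$ is at least
\begin{equation}\label{size}
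(1-e^{-\delta m})|\Omega|2^{-\ell}=\Lambda^me^{-2\delta m-o(m)}.
\end{equation}

Our elements will be the good words of $\cC$. The guess of $x$ is a plausible element that maximizes the probability of the answers seen by $x$.

Fix $x,y\in\Omega$ and let $y$ be the defective. Suppose that $y'\in\Omega$ differs from $y$ in more than $\gamma m$ coordinates with $x_i=1$. Then let $\psi(y')$ be the probability that $y'$ is plausible and makes the answers seen by $x$ at least as probable as $y$ does. For all other $y'$ let $\psi(y')=0$. The function $\psi$ does not depend on $M$ and $v$. By Claim \ref{list} and the Bhattacharyya bound,
$$\sum_{y'\in\Omega}\psi(y')\le Ne^{\delta m},\qquad\psi(y')\le\beta^{\gamma m},\qquad\text{where }\beta=\sum_z\sqrt{V_0(z)V_1(z)}<1.$$
Put $T_{xy}=\sum_{y'\in\cC}\psi(y')$, and fix $c>0$ with $\max(e^{-\delta},\beta^\gamma)<e^{-2c}$.

\begin{clm}\label{mom} For large $m$, with probability at least $1-4^{-m}$ we have $T_{xy}\le e^{-cm}$ for all $x,y\in\Omega$.
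\end{clm}

\begin{proof}
Fix an integer $k$ with $e^{-ck}\le1/16$. Condition on the event that fewer than $k$ given words lie in $\cC$. Their affine span has at most $2^k$ points. The map $y'\mapsto My'-v$ is a uniformly random affine map, so a word of $\Omega$ outside this span lies in $\cC$ with conditional probability $2^{-\ell}$. We expand $T_{xy}^k$ and sum over the factors one at a time, starting with the last one. This gives
$$\E T_{xy}^k\le\big(2^{-\ell}Ne^{\delta m}+2^k\beta^{\gamma m}\big)^k\le e^{-2ckm}$$
for large $m$. By Markov's inequality $\Pr(T_{xy}>e^{-cm})\le16^{-m}$, and there are at most $4^m$ pairs $x,y$.
\end{proof}

The exceptional event of Claim \ref{mom} contributes at most $2^m4^{-m}$ to the expected number of good words in $\cC$. By \eqref{size} we can therefore fix $M$ and $v$ so that $\cC$ has at least $\Lambda^me^{-2\delta m-o(m)}$ good words and every $T_{xy}$ is at most $e^{-cm}$.

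Let $x$ and $y$ be good words of $\cC$. For any other $y'\in\cC$ the vector $y-y'$ is in the kernel of $M$. So $y'$ differs from $y$ in more than $\gamma m$ coordinates with $x_i=1$. Hence the probability that $y$ is plausible and $x$ still guesses wrongly is at most $T_{xy}$. Together with Claim \ref{list}, this completes the proof of Lemma \ref{constr}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thmA} and \ref{thmB} and Corollary \ref{cor}]
As $\delta$ can be arbitrarily small and $\Lambda=\lambda$, Lemma \ref{constr} gives solutions of Model A with $\lambda^{m-o(m)}$ elements. A solution of Model A gives a solution of Model B with $|A|=|B|=n$: put one copy of each element into each group. Together with the upper bound, this proves both theorems. The same words form a code for the channel in Corollary \ref{cor}, and the strict inequality there is part of Lemma \ref{const}.
\end{proof}

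\section{Model C}

In our last model each of the groups $A$ and $B$ contains one defective, and Questioner sees all the answers. A query assigns a role from a finite set $\cX$ to each element of $A$, and a role from a finite set $\cY$ to each element of $B$, where $|\cX|,|\cY|\ge2$. If the defectives have roles $j$ and $k$, then the answer has distribution $W_{jk}$ on a finite set $\cZ$, independently of the other answers. For ordinary queries $\cX=\cY=\{0,1\}$. The word of an element is the sequence of its roles.

\medskip
\textbf{Property:} whichever pair is defective, Questioner identifies it with probability at least $1-\varepsilon$.
\medskip

The solutions are exactly the codes with maximal error $\varepsilon$ for the multiple access channel $W$. Even the noiseless adder channel is unsolved; see \cite{Z,Y} for recent bounds. Here we obtain the exact answer, but only near certain channels.

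For a distribution $\pi$ of $(X,Y)$ on $\cX\times\cY$, let $Z$ be the answer and let $\pi W$ be its distribution. We call $\pi$ \textbf{optimal} for $W$ if it maximizes $I(X,Y;Z)$ among all distributions on $\cX\times\cY$. A distribution with full support is optimal if and only if $D(W_{jk}\|\pi W)$ does not depend on $(j,k)$, see \cite{CK}. If the $W_{jk}$ are linearly independent, then the optimal distribution is unique by strict concavity. Put
$$F(\pi)=I(X;Y)+I(X,Y;Z)=H(X)+H(Y)-H(X,Y|Z).$$
The average-error sum capacity is the maximum of $F$ over product distributions. For distributions $P$ on $\cX$ and $Q$ on $\cY$, let $I_1(P,Q)$ and $I_2(P,Q)$ be the minima of $I(X;Y,Z)$ and $I(Y;X,Z)$ over the couplings of $P$ and $Q$.

\begin{defn} A channel $W^0$ is \textbf{regular} if

$\bullet_1$ its entries are positive and the vectors $W^0_{jk}$ are linearly independent,

$\bullet_2$ its optimal distribution is a product $\pi^0=P^0\times Q^0$ with full support, and

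$\bullet_3$ $I_1(P^0,Q^0)+I_2(P^0,Q^0)>F(\pi^0)$.
\end{defn}

\begin{thm}\label{thmC} Every regular channel has a neighbourhood, among the channels on the same alphabets, in which the following holds. For each fixed $0<\varepsilon<1$, the largest value of $|A||B|$ in a solution of Model C is $e^{m\Phi+o(m)}$, where
$$\Phi=\max_{P,Q}\ \min\{F(\pi):\pi\text{ is a coupling of }P\text{ and }Q\}.$$
Moreover, $\Phi$ is strictly smaller than the average-error sum capacity unless the optimal distribution of $W$ is a product.
\end{thm}

Here is an example with $\cX=\cY=\{0,1\}$. Let the answer be the pair $(j,k)$, replaced by a uniformly random pair of bits with probability $\eta\in(0,1)$. Conditions $\bullet_1$ and $\bullet_2$ hold with the uniform distribution. The answer is $(X+N_1,Y+N_2)$ modulo $2$, where $N_1$ and $N_2$ are dependent. For every coupling we have $H(X|Y,Z)\le H(N_1|N_2)$ and $H(Y|X,Z)\le H(N_2|N_1)$. So $I_1+I_2\ge F(\pi^0)+I(N_1;N_2)$, and the channel is regular.

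Now for the inputs $00$ and $11$ move a little probability from the complementary answer to the correct one. By symmetry the optimal distribution still has uniform marginals. It is no longer uniform, because the uniform input still gives a uniform output, while $H(W_{00})<H(W_{01})$. So it is not a product. The optimal distribution depends continuously on the channel, and hence the two capacities differ on a non-empty open set covered by the theorem.

\subsection{Proofs about Model C}

Let $W^0$ be regular and let $W$ be sufficiently close to it.

\begin{lemma}\label{saddle} There is a distribution $\pi^*$, tending to $\pi^0$ as $W\to W^0$, with the following property. Let $P$ and $Q$ be its marginals, and let $K(j,k)=\pi^*(j,k)/(P(j)Q(k))$ and $R=\pi^*W$. Then
\begin{equation}\label{crit}
\log K(j,k)+D(W_{jk}\|R)=F(\pi^*)\qquad\text{for all }j,k.
\end{equation}
\end{lemma}

\begin{proof}
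Up to an additive constant, the left side of \eqref{crit} is the partial derivative of $F$ at $\pi^*$. Its $\pi^*$-average is $F(\pi^*)$. So \eqref{crit} says that $\pi^*$ is a critical point of $F$ on the simplex. For $W^0$ the point $\pi^0$ is critical by $\bullet_2$. By the implicit function theorem it is enough to show that the Hessian is non-degenerate there.

For a vector $v$ with sum zero and marginals $v_1,v_2$, the Hessian form is
$$\sum\frac{v^2}{\pi^0}-\sum\frac{v_1^2}{P^0}-\sum\frac{v_2^2}{Q^0}-\sum\frac{(vW^0)^2}{\pi^0W^0}.$$
On the subspace $v_1=v_2=0$ it is positive definite by the Cauchy--Schwarz inequality, which is strict because $W^0$ is positive. On the complementary subspace of the vectors $v_1\times Q^0+P^0\times v_2$ the first three terms cancel. There the form is negative definite by linear independence. So it is non-degenerate.
\end{proof}

We keep this notation and write $\Phi^*=F(\pi^*)$. Let $(X,Y)$ be a random pair of elements with words of length $m$. Let $Z$ be the sequence of answers, with distribution $P_Z$, and let $K^m(X,Y)=\prod_iK(X_i,Y_i)$. We have $I(X,Y;Z)=\sum_i\E D(W_{X_iY_i}\|R)-D(P_Z\|R^m)$, so \eqref{crit} gives
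\begin{equation}\label{id}
I(X;Y)+I(X,Y;Z)=m\Phi^*+I(X;Y)-\E\log K^m(X,Y)-D(P_Z\|R^m).
\end{equation}
For $m=1$ and a coupling $\pi$ of $P$ and $Q$ this becomes
\begin{equation}\label{min}
F(\pi)-\Phi^*=D(\pi\|\pi^*)-D(\pi W\|\pi^*W)\ge0.
\end{equation}
As $W$ is positive, equality holds only if $\pi=\pi^*$.

\begin{lemma}\label{keyC} Let the elements have arbitrary words of length $m$. Any two distributions $\mu$ on $A$ and $\nu$ on $B$ have a coupling with $I(X;Y)+I(X,Y;Z)\le m\Phi^*$. The required closeness of $W$ to $W^0$ does not depend on $m$.
\end{lemma}

Claim \ref{rev} below is the entropy form of a reverse hypercontractive inequality \cite{MOS,BN}; we include its proof. Austrin et al.~\cite{AKKN} applied reverse hypercontractivity to codes for the adder channel. We apply it to noisy copies of the words, which lets the last term of \eqref{id} absorb the whole loss.

\begin{proof}[Proof of Lemma \ref{keyC}]
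Let $T_1$ be the channel that keeps a letter of $\cX$ with probability $\tau$, and otherwise replaces it by a sample from $P$. Define $T_2$ on $\cY$ in the same way, using $Q$.

By $\bullet_1$ there are real functions $e_{j'}$ on $\cZ$, for $j'\in\cX$, with sum $1$, such that the $W_{jk}$-average of $e_{j'}$ is $1$ if $j'=j$ and $0$ otherwise. They can be chosen uniformly bounded near $W^0$. So for a small $\tau>0$ depending only on $W^0$, the numbers $(1-\tau)P(j')+\tau e_{j'}(z)$ define a channel from $\cZ$ to $\cX$. It maps $W_{jk}$ to $T_1(\cdot|j)$ and $R$ to $P$. The same can be done for $\cY$.

Apply $T_1$ and $T_2$ letter by letter to the words of random elements chosen according to $\mu$ and $\nu$. Let $\tilde\mu$ and $\tilde\nu$ be the distributions of the resulting words. By data processing, every coupling of $\mu$ and $\nu$ satisfies
\begin{equation}\label{dp}
D(P_Z\|R^m)\ge\tfrac12\big(D(\tilde\mu\|P^m)+D(\tilde\nu\|Q^m)\big).
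\end{equation}
Let $L=1+(K-1)/\tau^2$. The function $K-1$ has mean zero in each variable, with respect to $P$ and $Q$. Hence
\begin{equation}\label{fac}
K(j,k)=\sum_{j',k'}T_1(j'|j)T_2(k'|k)L(j',k').
\end{equation}
Since $K\to1$ as $W\to W^0$, we may assume $|L-1|\le1/8$.

\begin{clm}\label{rev} Any distributions $\tilde\mu$ on $\cX^m$ and $\tilde\nu$ on $\cY^m$ have a coupling $\tilde\pi$ with
$$\sum_{\tilde x,\tilde y}\tilde\pi(\tilde x,\tilde y)\log\frac{\tilde\pi(\tilde x,\tilde y)}{\tilde\mu(\tilde x)\tilde\nu(\tilde y)L^m(\tilde x,\tilde y)}\le\tfrac12\big(D(\tilde\mu\|P^m)+D(\tilde\nu\|Q^m)\big).$$
\end{clm}

\begin{proof}
First let $m=1$. By Theorem \ref{sink} there is a coupling of the form $P'(j)Q'(k)L(j,k)/\omega$, where $P'$ and $Q'$ are distributions and $\omega$ is the normalizing factor. For this coupling the left side is $-D(\tilde\mu\|P')-D(\tilde\nu\|Q')-\log\omega$. Let $d_1=\|P'-P\|_1$ and $d_2=\|Q'-Q\|_1$. Then
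$$\omega=1+\sum_{j,k}\big(P'(j)-P(j)\big)\big(Q'(k)-Q(k)\big)\big(L(j,k)-1\big)\ge1-\frac{d_1d_2}8\ge\frac12.$$
So $-\log\omega\le d_1d_2/4\le(d_1^2+d_2^2)/8$. The triangle inequality and Pinsker's inequality give $d_1^2\le4D(\tilde\mu\|P')+4D(\tilde\mu\|P)$, and similarly for $d_2$. This proves the case $m=1$.

For general $m$ we generate the two words letter by letter. In step $i$ we use the above coupling for $\tilde\mu(\cdot|\tilde x_{<i})$ and $\tilde\nu(\cdot|\tilde y_{<i})$. The words then have the right distributions. Both sides of the inequality add up over the steps by the chain rule.
\end{proof}

Choose $(\tilde X,\tilde Y)$ according to $\tilde\pi$. Then choose $X$ from its posterior distribution given $\tilde X$, and independently choose $Y$ from its posterior distribution given $\tilde Y$. The joint distribution of the four variables is
$$\Pi=\mu(x)\nu(y)T_1^m(\tilde x|x)T_2^m(\tilde y|y)\frac{\tilde\pi(\tilde x,\tilde y)}{\tilde\mu(\tilde x)\tilde\nu(\tilde y)},$$
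and $(X,Y)$ is a coupling of $\mu$ and $\nu$. The left side of Claim \ref{rev} equals $\sum\Pi\log\big(\Pi/(\mu\nu T_1^mT_2^mL^m)\big)$. We apply the log-sum inequality to the sum over $\tilde x$ and $\tilde y$. By \eqref{fac}, this shows that the expression is at least $I(X;Y)-\E\log K^m(X,Y)$. Now Claim \ref{rev} and \eqref{dp} give
$$I(X;Y)-\E\log K^m(X,Y)\le D(P_Z\|R^m).$$
By \eqref{id} this completes the proof of Lemma \ref{keyC}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
Lemma \ref{keyC} with $m=1$ gives $\Phi\le\Phi^*$, and \eqref{min} gives $\Phi\ge\Phi^*$. So $\Phi=\Phi^*$. By \eqref{min} we also have $F(P\times Q)>\Phi$ unless $\pi^*=P\times Q$. In the latter case $K=1$, and \eqref{crit} shows that this product is optimal. This proves the last statement of the theorem.

Given a solution of Model C, apply Lemma \ref{keyC} to the uniform distributions. By Lemma \ref{dec}, used with constant side information,
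$$\log(|A||B|)=I(X;Y)+I(X,Y;Z)+H(X,Y|Z)\le m\Phi+O(\sqrt m\log m).$$

The construction follows the proof of Lemma \ref{constr}, with independent words. Write $I_1=I_1(P,Q)$ and $I_2=I_2(P,Q)$. These are positive because the $W_{jk}$ are distinct. By $\bullet_3$ and compactness, $I_1+I_2>\Phi$ near $W^0$. So we can choose $0<R_1<I_1$ and $0<R_2<I_2$ whose sum is less than $\Phi$ and arbitrarily close to it. Fix two type classes whose types tend to $P$ and $Q$. Choose $n_1=\lceil e^{mR_1}\rceil$ words $x^1,\dots,x^{n_1}$ from the first and $n_2=\lceil e^{mR_2}\rceil$ words $y^1,\dots,y^{n_2}$ from the second, uniformly and independently.

Given the answers $z$, call a pair of words $(x',y')$ with joint type $\pi$ \textit{plausible} if the joint type of $(x',y',z)$ is within $m^{-1/3}$ of $\pi(j,k)W_{jk}(\cdot)$ in every entry. The defective pair is plausible with probability $1-o(1)$ by Chebyshev's inequality. Questioner guesses a plausible pair of maximum likelihood.

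For fixed $z$, the number of pairs with a given joint type with $z$ is at most $e^{mH(X,Y|Z)}$, computed for that type. There are only polynomially many types. So by \eqref{min} and continuity, a random pair is plausible with probability at most $e^{-m\Phi+o(m)}$. In the same way, if $y'$ is also fixed and only $x'$ is random, then the probability is at most $e^{-mI_1+o(m)}$. If only $y'$ is random, then it is at most $e^{-mI_2+o(m)}$.

We have $R_1<H(P)$ and $R_2<H(Q)$. So for a small fixed $\gamma>0$, with probability $1-o(1)$, fewer than half of the words in each list are within distance $\gamma m$ of another word of that list. These words will be deleted.

Fix any words $x^0,y^0$ from the two type classes, and let them generate the answers. If the pair $(x',y')$ differs from $(x^0,y^0)$ in more than $\gamma m$ coordinates, let $\psi(x',y')$ be the probability that it is plausible and at least as likely as $(x^0,y^0)$. Otherwise let $\psi(x',y')=0$. The $W_{jk}$ are distinct, so $\psi\le\beta^{\gamma m}$ for a constant $\beta<1$. Put
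$$T=\sum_{u=0}^{n_1}\sum_{v=0}^{n_2}\psi(x^u,y^v).$$
Expand $T^r$ for a fixed $r$, and call an index in a factor \textit{old} if it is $0$ or occurs on the same side in an earlier factor. There are at most $r$ old indices on each side. Distinguishing which of the two indices are old, we get
$$\E T^r\le\Big(\big(n_1n_2e^{-m\Phi}+rn_1e^{-mI_1}+rn_2e^{-mI_2}\big)e^{o(m)}+r^2\beta^{\gamma m}\Big)^r\le e^{-2crm}$$
for large $m$, where $c>0$ does not depend on $r$. Choose $r$ with $e^{cr}>|\cX||\cY|$. By Markov's inequality and the union bound, with probability $1-o(1)$ we have $T\le e^{-cm}$ for all choices of $(x^0,y^0)$.

Fix lists with both properties and carry out the deletion. Any two different remaining pairs differ in more than $\gamma m$ coordinates. So the error probability is at most $e^{-cm}+o(1)$ for every defective pair. The number of pairs is at least $e^{m(R_1+R_2)}/4$, which completes the proof.
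\end{proof}

\section{Concluding remarks}

The following questions are left open.

\medskip
$\bullet$ In Model B we determined only the growth rate of $|A||B|$, and only when both groups have the same noise. With noise, what is the whole trade-off between $|A|$ and $|B|$? Our proof uses one coupling for both directions, while in the asymmetric case the two directions can have different worst couplings.

$\bullet$ In Model A each element is right with probability at least $1-\varepsilon$. One could ask instead that all elements be right at the same time with this probability. Then $(1+o(1))\log_\lambda n$ queries are still necessary, but our construction does not show that they are enough.

$\bullet$ Theorem \ref{thmC} is local, and we did not estimate the size of the neighbourhoods. For which channels does its formula hold? Our proof does not apply to the adder channel, because the vectors $W_{jk}$ are then linearly dependent.

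$\bullet$ The query systems of Lemma \ref{constr} are random, and the elements search through all candidates. It would be useful to reach the constant $\lambda$ with an explicit system and fast decoding.

\begin{thebibliography}{99}

\bibitem{AGK} R. Ahlswede, P. G\'acs, J. K\"orner, Bounds on conditional probabilities with applications in multi-user communication, \textit{Z. Wahrsch. Verw. Gebiete} 34 (1976), 157--177.

\bibitem{AKKN} P. Austrin, P. Kaski, M. Koivisto, J. Nederlof, Sharper upper bounds for unbalanced uniquely decodable code pairs, \textit{IEEE Trans. Inform. Theory} 64 (2018), 1368--1373.

\bibitem{BN} S. Beigi, C. Nair, Equivalent characterization of reverse Brascamp--Lieb-type inequalities using information measures, \textit{Proc. IEEE ISIT}, 2016.

\bibitem{C} F. Chang, A hypercontractive proof of the sharp bound for cancellative pairs, arXiv:2609.09105.

\bibitem{CK81} I. Csisz\'ar, J. K\"orner, On the capacity of the arbitrarily varying channel for maximum probability of error, \textit{Z. Wahrsch. Verw. Gebiete} 57 (1981), 87--101.

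\bibitem{CK} I. Csisz\'ar, J. K\"orner, \textit{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.

\bibitem{D} G. Dueck, Maximal error capacity regions are smaller than average error capacity regions for multi-user channels, \textit{Probl. Control Inform. Theory} 7 (1978), 11--19.

\bibitem{FH} Y. Fang, H. Huang, On cancellative pairs of families of subsets, arXiv:2609.01483.

\bibitem{FF} P. Frankl, Z. F\"uredi, Union-free hypergraphs and probability theory, \textit{European J. Combin.} 5 (1984), 127--131.

\bibitem{GV} D. Gerbner, M. Vizer, Smart elements in combinatorial group testing problems, arXiv:1703.05398.

\bibitem{HW} A. P. Hekstra, F. M. J. Willems, Dependence balance bounds for single-output two-way channels, \textit{IEEE Trans. Inform. Theory} 35 (1989), 44--53.

\bibitem{HK} R. Holzman, J. K\"orner, Cancellative pairs of families of sets, \textit{European J. Combin.} 16 (1995), 263--266.

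\bibitem{K} O. Kosut, A second-order converse bound for the multiple-access channel via wringing dependence, arXiv:2007.15664.

\bibitem{M} C. McDiarmid, On the method of bounded differences, in: \textit{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.

\bibitem{MOS} E. Mossel, K. Oleszkiewicz, A. Sen, On reverse hypercontractivity, \textit{Geom. Funct. Anal.} 23 (2013), 1062--1097.

\bibitem{Sh} C. E. Shannon, Two-way communication channels, \textit{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, Vol. 1, 1961, 611--644.

\bibitem{Si} R. Sinkhorn, Diagonal equivalence to matrices with prescribed row and column sums, \textit{Amer. Math. Monthly} 74 (1967), 402--405.

\bibitem{TRHHS} J. Tapolcai, L. R\'onyai, \'E. Hosszu, P.-H. Ho, S. Subramaniam, Signaling free localization of node failures in all-optical networks, \textit{Proc. IEEE INFOCOM}, 2014.

\bibitem{T} L. Tolhuizen, New rate pairs in the zero-error capacity region of the binary multiplying channel without feedback, \textit{IEEE Trans. Inform. Theory} 46 (2000), 1043--1046.

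\bibitem{Y} L. Yu, A continuous projection converse and a weighted construction for uniquely decodable code pairs, arXiv:2609.33625.

\bibitem{Z} R. Zhang, Improved upper bound for Lindstr\"om's unique-sum problem, arXiv:2608.05762.

\end{thebibliography}

\end{document}
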